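# Weighted Sums of Per-Sample Gradients versus the Average Loss: A Near-Quadratic Oracle Separation under Relative Jacobian Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast natural gradient descent (FNGD) replaces the average of the per-sample gradients by a weighted sum of about the same cost. We prove that such sums can be polynomially more powerful than the average. Consider full-batch training with the squared loss and a Gram matrix of condition number $\kappa$. Suppose that every weighted sum of per-sample output gradients stays within a fraction $\delta\in(0,1)$ of its initial value. Then $O_\delta(\sqrt\kappa\log(\kappa/\varepsilon))$ forward and backward passes reduce the loss by a factor $\varepsilon$. In contrast, every randomized optimizer that sees only the average loss and its exact derivatives of all orders needs $\Omega(\kappa^{\alpha}\log(1/\varepsilon))$ queries on some high-dimensional smooth instance, for each fixed $\alpha<\pi/(2\pi-4\arctan\delta)$. This threshold exceeds $1/2$ for every $\delta>0$ and tends to $1$ as $\delta\to1$. We also analyze coefficient sharing when the Gram matrix stays within a constant factor and the Jacobian is only locally stable. Logarithmically many coefficient vectors then suffice, and the costs of conditioning and nonlinearity add.

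## I. Introduction

Most optimizers for deep learning access a batch only through its average loss. This is true of gradient descent, momentum, Adam and Shampoo. It is also true of L-BFGS, Newton's method and higher-order methods.

Natural gradient descent (NGD) [2] uses the individual samples. Ou et al. [1] write its update as a weighted sum of per-sample gradients. Their method FNGD computes the weights in the first epoch and reuses them, so that a later step costs about as much as a gradient step. Their analysis gives linear convergence when the Gram matrix is constant and the Jacobian barely moves.

Two questions remain. Can weighted sums achieve, at first-order cost per pass, a rate that no method based on the average can achieve? And how often must the coefficients be recomputed?

We answer the first question positively and give a logarithmic upper bound for the second, for full-batch least squares. Jacobian drift is measured in relative terms: a weighted sum may change by a fraction $\delta$ of its own length. On a linear model, conjugate gradient on the average loss is optimal and weights give no advantage in order. We show that any fixed positive drift changes this. Table I summarizes the results, with

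$$\alpha(\delta)=\frac{\pi}{2\pi-4\arctan\delta}.\tag{1}$$

For example, $\alpha(1/2)\approx0.709$.

**Table I.** Worst-case cost of reducing the loss by a factor $\varepsilon$ under relative drift $\delta$. Here $\alpha<\alpha(\delta)$ is fixed, constants may depend on $\delta$ and $\alpha$, and the dimension is unrestricted.

| Access to the model | Cost | Source |
|---|---|---|
| Weighted sums, adaptive coefficients | $O(\sqrt\kappa\log(\kappa/\varepsilon))$ | Theorem 1 |
| Weighted sums, adaptive coefficients | $\Omega(\sqrt\kappa\log(1/\varepsilon))$ | [10], [11] |
| Average loss, all derivatives | $\Omega(\kappa^\alpha\log(1/\varepsilon))$ | Theorem 2 |
| A short preset list of weighted losses | $\Omega(\kappa^\alpha\log(1/\varepsilon))$ | Corollary 1 |

Our contributions are the following.

- **A separation.** Under any fixed relative drift, no randomized loss-based method attains the exponent $1/2$, whatever order of derivatives it uses. The gap to weighted sums approaches a square as $\delta\to1$. This is the main result.
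- **A guarantee for coefficient sharing.** With a stable Gram matrix and a locally stable Jacobian, the number of linear solves does not depend on how far the Jacobian moves in total.
- **A limit on frozen coefficients.** The lower bound extends to sufficiently short lists of preset coefficients, and to full-batch FNGD with a single block.

## II. Related Work

The analysis in [1] follows Zhang et al. [3], who bound the drift of the Jacobian in operator norm. Solving Gauss–Newton systems by conjugate gradient is the Hessian-free approach [4]. Under Assumption 1 below, our algorithm is an inexact simplified Newton method, and its analysis is classical [5], [6]. Under Assumption 2 it reuses a solution vector while the gradients change, whereas lazy second-order methods reuse a matrix [7]. Yudin and Gasnikov [8] study the complexity of Gauss–Newton methods. Best McKay et al. [9] compare the dynamics of Gauss–Newton with those of Newton's method.

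For linear models, Dereziński et al. [10] and Shamir [11] prove that randomized algorithms need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products with the Jacobian and its transpose. Yue et al. [12] rule out acceleration for general smooth Polyak–Łojasiewicz functions. A separation requires a much smaller class, on which weighted sums still accelerate. Our hard losses are reparametrized quadratics, a form of hidden convexity [13].

The closest lower bound is due to Vasin and Gasnikov [14]. Using potential theory, they show that relative gradient errors obstruct acceleration for linear-span methods with an inexact affine oracle. Our Lemma 1 is an estimate of that kind; see also [15]. Here the oracle must be exact, so the error has to be built into a smooth loss that comes from a model with a stable Jacobian. Lemmas 2 and 3 do this. Hiding a chain of coordinates by a random rotation is standard [16], [17], and smoothed tail norms appear in [18].

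## III. Preliminaries

### A. Notation

Vector norms are Euclidean and matrix norms are spectral, unless marked otherwise. A continuously differentiable model with parameters $w\in\mathbb R^N$ has outputs $v(w)\in\mathbb R^M$ on $M$ samples with targets $y$. Set

$$r(w)=v(w)-y,\qquad \mathcal L(w)=\tfrac12\|r(w)\|^2 .$$

We omit the averaging factor $1/M$. The columns of $J(w)\in\mathbb R^{N\times M}$ are the per-sample output gradients $\nabla v_i(w)$.

At the initial point $w_0$, write $J_0=J(w_0)$, $r_0=r(w_0)$ and $G=J_0^{\mathsf T}J_0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of $G$, and let $\kappa\ge\lambda_{\max}/\lambda_{\min}$. We assume $r_0\in\operatorname{range}G$, which is automatic if $G\succ0$. On this range, define

$$\|r\|_*=(r^{\mathsf T}G^{+}r)^{1/2}=\max\{c^{\mathsf T}r:\|J_0c\|\le1\}.$$

### B. Loss-Based Methods

A *loss-based method* with $T$ queries chooses $T$ points in turn. At each it receives the value of $\mathcal L$ and its derivatives of every order. It then outputs a point $\hat w$. Each choice may be any measurable function of the earlier answers and a random seed. Computation and memory are unrestricted.

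### C. Weighted-Sum Methods

A *pass* evaluates one of $r(w)$, $J(w)c$ or $J(w)^{\mathsf T}u$ at chosen arguments. These are a forward pass, a backward pass with sample coefficients $c$, and a forward-mode derivative. Each costs a constant multiple of one loss gradient under automatic differentiation. The loss gradient is the case $c=r(w)$.

## IV. Proposed Method

### A. Computing the Coefficients

At $w_0$, the undamped natural gradient for a residual $r$ is $J_0G^+r$. We approximate $G^+r$ by conjugate gradient (CG). A product with $G$ takes two passes at $w_0$, so no matrix is formed or inverted.

### B. Coefficient Sharing

An *epoch* computes one coefficient vector and uses it for all of its steps. The parameters $a_1\le a_2$ and $\ell$ are specified in Section V.

> **Algorithm 1.** Set $\beta=a_2/a_1$, $\eta=a_1/a_2^2$ and $w=w_0$. In each epoch:
>
> 1. Obtain $c$ from $\lceil\frac12\sqrt\kappa\log(8\beta)\rceil$ CG iterations on $Gc=r(w)$, started at zero.
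> 2. Under Assumption 1, set $w\leftarrow w-\eta J_0c$.
> 3. Under Assumption 2, instead let $m=\max\{1,\lceil\|J_0c\|/\ell\rceil\}$ and repeat $w\leftarrow w-\frac\eta mJ(w)c$ for $m$ steps.

Unlike FNGD, this method weights output gradients, uses the same coefficients in all layers, and refreshes them between epochs.

## V. Convergence

We consider two alternative assumptions. In both, $0<\delta<1$.

**Assumption 1 (relatively stable Jacobian).** For all $w$ and $c$,
$$\|(J(w)-J_0)c\|\le\delta\|J_0c\|.$$

**Assumption 2 (stable Gram matrix, locally stable Jacobian).** There are $\Gamma\ge1$ and $\ell\in(0,\infty]$ such that, for all $w$ and $c$,
$$\Gamma^{-1}G\preceq J(w)^{\mathsf T}J(w)\preceq\Gamma G,$$
$$\|(J(w')-J(w))c\|\le\delta\|J(w)c\|\quad\text{whenever }\|w'-w\|\le\ell.$$

These conditions separate nonlinearity from the conditioning of the data. For a reparametrized linear predictor $v(w)=X^{\mathsf T}\Phi(w)$, we have $J=\mathrm D\Phi^{\mathsf T}X$. If $\Phi$ satisfies either assumption, then so does $v$, with the same constants for every data matrix $X$.

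Under Assumption 1, set $(a_1,a_2)=(1-\delta,1+\delta)$ and $H=0$. Under Assumption 2, set $(a_1,a_2)=((1-\delta)/\Gamma,\Gamma)$ and $H=\|r_0\|_*/\ell$. Thus $H$ is the length of the first natural gradient step in units of the stability radius.

**Theorem 1.** *Let Assumption 1 or 2 hold, and let $0<\varepsilon\le1/2$. Algorithm 1 reaches $\mathcal L(w)\le\varepsilon\mathcal L(w_0)$ after $\lceil6\beta^2\log(\kappa/\varepsilon)\rceil$ epochs. The total number of passes is*
$$O\big(\beta^2\log(8\beta)\,\sqrt\kappa\,\log(\kappa/\varepsilon)+\beta^2H\big).$$

Solving a new system for each step of length $\ell$ would give a term $H\sqrt\kappa$ in the bound. Sharing replaces this product by a sum. For fixed $\beta$, $H\le\sqrt\kappa$ and $\varepsilon\le1/\kappa$, the result matches the lower bound for linear models [10], [11].

**Theorem 2.** *Fix $\delta\in(0,1)$ and $\frac12<\alpha<\alpha(\delta)$. There are constants $C_1,C_2>0$, depending only on $\delta$ and $\alpha$, with the following property. Let $\kappa\ge64$, $T\ge1$ and $N\ge N_0$, where $N_0$ is polynomial in $T$, $\kappa$ and $e^{T/\kappa^\alpha}$.*

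*For every randomized loss-based method with $T$ queries in $\mathbb R^N$, there is a $C^\infty$ model with $M=N$ and $w_0=0$ such that:*

1. *$G$ is positive definite with condition number at most $\kappa$, and Assumption 1 holds.*
2. *$\|\nabla^2\mathcal L(w)\|\le C_1\lambda_{\max}$ for all $w$.*
3. *With probability at least $9/10$,*
$$\mathcal L(\hat w)\ge C_2\exp(-32T/\kappa^\alpha)\,\mathcal L(w_0).$$

Hence $\Omega(\kappa^\alpha\log(1/\varepsilon))$ queries are needed for all sufficiently small $\varepsilon$, in dimension polynomial in $\kappa$ and $1/\varepsilon$.

Item 2 shows that the difficulty does not come from a smoothness constant that grows with $\kappa$. Assumption 1 gives $\|\nabla\mathcal L\|^2\ge2(1-\delta)^2\lambda_{\min}\mathcal L$, so gradient descent solves these instances in $O(\kappa\log(1/\varepsilon))$ steps. The limiting exponent $1$ therefore cannot be exceeded.

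Assumption 1 with drift $\delta_0<1/3$ implies Assumption 2 with $\Gamma=(1-\delta_0)^{-2}$, $\delta=2\delta_0/(1-\delta_0)$ and $\ell=\infty$. A polynomial separation thus also holds under Assumption 2, for every $\Gamma>1$ and $\delta>0$.

**Corollary 1.** *The conclusion of Theorem 2 also holds in the following two cases.*

*(a) Vectors $c^{(1)},\dots,c^{(s)}\in\mathbb R^M$ are fixed before the model is chosen, with $M\ge(s+1)N$. Each query also returns the values and all derivatives of the weighted losses $\frac12\sum_ic_i^{(j)}r_i^2$. Here $G$ has rank $N$.*

*(b) The method is full-batch FNGD with a single block, with its coefficients and damping frozen at $w_0$.*

Case (a) covers preset mini-batch schedules and preset layer-specific weights, provided the list is short enough. All proofs are in the appendices.

## VI. Conclusion

Under relative Jacobian stability, weighted sums of per-sample gradients give a worst-case rate that no use of the average loss can match. Under Gram stability and local Jacobian stability, logarithmically many coefficient vectors suffice.

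These results concern the squared loss in exact arithmetic. The hard models are constructed rather than standard architectures. Their constants deteriorate as $\alpha$ approaches $\alpha(\delta)$, and we do not claim the lower bound under the stricter absolute drift bounds of [1], [3]. The exact loss-based exponent for fixed $\delta$ is not determined here, nor is the optimality of the term $H$.

## Appendix A. Proof of Theorem 1

Under either assumption, $J(w)$ vanishes on $\ker G$. Hence $r(w)$ always lies in the range of $G$.

Fix an epoch with initial residual $r\ne0$, and let $c^*=G^+r$. The standard CG bound [19] states that after $t$ iterations,
$$\|J_0(c-c^*)\|\le2e^{-2t/\sqrt\kappa}\|J_0c^*\|.$$
Since $\|J_0c^*\|=\|r\|_*$, step 1 gives $\|J_0(c-c^*)\|\le\|r\|_*/(4\beta)$. In particular, $s=\|J_0c\|/\|r\|_*$ lies in $[3/4,5/4]$.

Let $\Delta$ be the change of the residual over the epoch. We claim that

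$$c^{\mathsf T}\Delta\le-\eta a_1\|J_0c\|^2,\qquad\|\Delta\|_*\le\eta a_2\|J_0c\|.\tag{2}$$

A step $u$ from $w$ changes the residual by $\int_0^1J(w+tu)^{\mathsf T}u\,dt$. Under Assumption 1, every $w'$ satisfies
$$\langle J(w')c,J_0c\rangle\ge(1-\delta)\|J_0c\|^2,\qquad\|J(w')^{\mathsf T}u\|_*\le(1+\delta)\|u\|,$$
the second by duality. This proves (2).

Under Assumption 2, each step has length at most $\eta\sqrt\Gamma\|J_0c\|/m\le\ell$, because $\eta\sqrt\Gamma\le1$. At every point $w'$ of the step,
$$\langle J(w')c,J(w)c\rangle\ge\frac{1-\delta}\Gamma\|J_0c\|^2,\qquad\|J(w')^{\mathsf T}u\|_*\le\sqrt\Gamma\|u\|.$$
Summing over the $m$ steps proves (2) again.

Now expand $\|r+\Delta\|_*^2=\|r\|_*^2+2c^{\mathsf T}\Delta+2(c^*-c)^{\mathsf T}\Delta+\|\Delta\|_*^2$. By (2),

$$\frac{\|r+\Delta\|_*^2}{\|r\|_*^2}\le1-2\eta a_1s^2+\frac{\eta a_2s}{2\beta}+\eta^2a_2^2s^2=1-\frac{s^2-s/2}{\beta^2}\le1-\frac3{16\beta^2}.$$

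Passing from $\|\cdot\|_*^2$ to the loss costs a factor of at most $\kappa$, which gives the number of epochs.

If $r_k$ is the residual at the start of epoch $k$, that epoch makes at most $1+\frac54\|r_k\|_*/\ell$ steps under Assumption 2, and one step under Assumption 1. The contraction gives $\sum_k\|r_k\|_*\le\frac{32}3\beta^2\|r_0\|_*$. Adding the CG passes completes the proof. ∎

## Appendix B. Proof of Theorem 2

We first construct a quadratic whose gradient, after a fixed rotation, reveals one coordinate at a time. We then modify it so that its exact derivatives do the same. Finally, we realize the modified function as the loss of a stable model and hide its coordinates.

Set

$$\nu=1/\alpha,\qquad\phi=(2-\nu)\pi/2,\qquad\mu=4/\kappa,\qquad\rho=1-2\mu^\alpha,\qquad m=T+1.$$

Then $1<\nu<2$ and $\frac12\le\rho<1$. The condition $\alpha<\alpha(\delta)$ says exactly that $\tan(\phi/2)<\delta$.

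The number $\gamma>0$ will be chosen small, depending only on $\delta$ and $\alpha$. In this appendix, $O(\cdot)$ hides only absolute constants. Let $P_j$ be the projection onto the span $V_j$ of the first $j$ coordinate vectors.

### A. A Hard Quadratic

**Lemma 1.** *For some $n=O(m^2)$ with $n>m$, there are a symmetric matrix $A$, an orthogonal matrix $R$ and a vector $w^*\in\mathbb R^n$ such that $\mu I\preceq A\preceq I$ and $\|A\|=1$. Write*
$$q(w)=\tfrac12(w-w^*)^{\mathsf T}A(w-w^*),\quad g=\nabla q,\quad E=I-R,\quad S=\tfrac12(I+R).$$
*They satisfy:*

*(a) $2q(0)=1+4/\gamma^2$, and $2q\ge\rho^{2m}$ on $V_m$.*

*(b) $Rg(w)\in V_{j+1}$ whenever $w\in V_j$ and $0\le j\le T$.*

*(c) $\frac12\|Eu\|\le\tan(\phi/2)\|Su\|$ and $\|u\|/\sqrt2\le\|Su\|\le\|u\|$ for all $u$.*

*(d) $\|Eg(0)\|\le\gamma\|g(0)\|$.*

*Proof.* Using the principal branch, define
$$b(z)=2^{-\nu}(1-\rho/z)(1-\rho z)^{\nu-1}.$$
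On the unit circle, the two expressions in parentheses are conjugate and have positive real part. Therefore $\mu\le|b|\le1$ and $|\arg b|\le\phi$ there.

Let $F$ be a real polynomial of degree at most $m$ with $F(0)=1$. The function $z^mF(b(z))$ is analytic in $|z|<1/\rho$ and equals $\rho^m$ at $z=\rho$. Let $\omega$ be the Poisson probability measure on the circle for the point $\rho$. Poisson's formula and Cauchy–Schwarz give

$$\int|F(b)|^2\,d\omega\ge\rho^{2m}.\tag{3}$$

This integral depends on $\omega$ only through the means of $\operatorname{Re}(b^j\bar b^k)$ for $0\le j,k\le m$. By Carathéodory's theorem, these means are matched by values $b_1,\dots,b_{n_0}$ of $b$ on the circle, with probabilities $p_i$ and $n_0\le(m+1)^2+1$. Add the value $b_0=1$ with weight $p_0=4/\gamma^2$.

Regard $\mathbb C^{n_0+1}$ as $\mathbb R^n$, and set
$$A=\operatorname{diag}(|b_i|),\qquad R=\operatorname{diag}(b_i/|b_i|),\qquad B=RA,\qquad w_i^*=\sqrt{p_i/|b_i|}.$$
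Let $W_j$ be the real span of $Bw^*,\dots,B^jw^*$. If $w\in W_m$, then $w^*-w=F(B)w^*$ for some $F$ as above. By (3),
$$2q(w)=\sum_ip_i|F(b_i)|^2\ge\rho^{2m}.$$

The vectors $Bw^*,\dots,B^mw^*$ are independent. Otherwise, dividing a linear relation by its lowest term would give $F(B)w^*=0$ with $F(0)=1$, contradicting (3). Also $w^*\notin W_m$, so $n>m$. Choose orthonormal coordinates in which $W_j=V_j$ for $j\le m$. This proves (a).

Part (b) follows from $Rg(w)=Bw-Bw^*$. Part (c) holds in each complex coordinate, since $|\arg b_i|\le\phi<\pi/2$. For (d), we have $\|Eg(0)\|^2\le4\sum_{i\ge1}p_i|b_i|\le4$ and $\|g(0)\|^2\ge p_0$. ∎

Extend $A$ and $R$ to $\mathbb R^N$ by the identity, and $w^*$ by zeros. Lemma 1 remains valid. Write $Q_j=P_n-P_j$.

### B. A Smooth Loss That Reveals One Coordinate per Query

**Lemma 2.** *For $\gamma$ below an absolute constant, there are smooth maps $f:\mathbb R^N\to\mathbb R$ and $h:\mathbb R^N\to\mathbb R^N$ with the following properties. In (a) and (b), $w$ is arbitrary and $g=g(w)$.*

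*(a) $\|h\|=O(\gamma)\|g\|$, $\|h-w/2\|\le\|w\|/2$, and $\|\mathrm Dh-I/2\|\le\frac12+O(\gamma)$.*

*(b) $|f-q|=O(\gamma)\|g\|^2$, $\|\nabla^2f\|=O(e^{4/\gamma^2})$, and*
$$\|\nabla f-(I-\mathrm Dh^{\mathsf T}E)g\|=O(\gamma)\|g\|.\tag{4}$$

*(c) $f(0)=q(0)$. Near $w^*$, we have $h=0$ and $f=q$.*

*(d) There are $\zeta>0$, independent of $N$, and smooth functions $f_0,\dots,f_T$ such that $f_j$ depends only on $w_1,\dots,w_{j+1}$ and $\|w\|$, and $f=f_j$ near every point of*
$$\Omega_j=\{w:|w_k|\le\zeta\|w\|\text{ for all }j<k\le n\}.$$
*Moreover, $2f\ge\rho^{2m}$ on $\Omega_T$.*

*Proof.* **Construction.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$. Put $\xi=e^{-1/\gamma^2}\le\gamma$ and $\tau=\xi^2/(2\sqrt n)$. For $x\in V_n$, define

$$\Theta(x)=\sum_{k\le n}x_k^2\,\chi(|x_k|/\tau),\qquad\Psi(x)=\chi\Big(\frac{\gamma^2}2\log\frac1{\Theta(x)}\Big).$$

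Then $\|x\|^2-\xi^4\le\Theta\le\|x\|^2$, $\|\nabla\Theta\|=O(\|x\|)$ and $\|\nabla^2\Theta\|=O(1)$.

The function $\Psi$ is smooth, equals $1$ at zero, and vanishes for $\|x\|\ge2\xi$. It is unchanged when coordinates of size at most $\tau$ are set to zero. Its derivatives vanish unless $\xi^4\le\Theta\le\xi^2$, and in that range $\xi^4\le\|x\|^2\le2\Theta$. Consequently,
$$\|\nabla\Psi\|\le\frac{O(\gamma^2)}{\max\{\|x\|,\xi^2\}},\qquad\|\nabla^2\Psi\|=O(\xi^{-4}).$$

For $0\le j\le T$, set
$$d_j(w)=\big(\|g(P_jw)\|^2+\|w-P_jw\|^2\big)^{1/2},\qquad\psi_j(w)=\Psi\big(Q_jw/d_j(w)\big).$$
Lemma 1(a) gives $d_j>0$. The function $d_j$ is the norm of a 1-Lipschitz affine map, so $\|\nabla d_j\|\le1$ and $\|\nabla^2d_j\|\le1/d_j$. Where $\|Q_jw\|\le d_j$, the first two derivatives of $Q_jw/d_j$ are therefore $O(1/d_j)$ and $O(1/d_j^2)$. The chain rule gives

$$\|\nabla\psi_j\|\le\frac{O(\gamma^2)}{\max\{\|Q_jw\|,\xi^2d_j\}},\qquad\|\nabla^2\psi_j\|=O(\xi^{-4}d_j^{-2}).\tag{5}$$

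Since $\|g(w)\|^2=\|g(P_nw)\|^2+\|w-P_nw\|^2$, the triangle inequality also gives

$$\big|d_j(w)-\|g(w)\|\big|\le\sqrt2\,\|Q_jw\|.\tag{6}$$

Let $j(k)=\min\{k-2,T\}$. Define $h_k(w)=\psi_{j(k)}(w)w_k$ for $2\le k\le n$, and $h_k=0$ otherwise. Finally, set

$$p(w)=q(w)-\tfrac12\|w\|^2,\qquad f(w)=\tfrac12\|w\|^2+p(w-h(w)).$$

The function $p$ depends only on $P_nw$, and $\nabla p$ is 1-Lipschitz. The relations $f(0)=q(0)$ and $\|h-w/2\|\le\|w\|/2$ are immediate.

**Proof of (a) and (c).** Fix $w$, and call $j$ *active* if $\|Q_jw\|\le2\xi d_j$. If no index is active, then $h=0$ and $f=q$ near $w$, so (a) and (b) hold.

Otherwise let $i$ be the least active index. Put $d=d_i$ and $a=\|Q_iw\|\le2\xi d$. By (6), $\|g\|$ and all $d_j$ with $j\ge i$ lie in $[d/2,2d]$. In particular, no index is active at $w^*$, which proves (c).

Near $w$, only the coordinates $i+2\le k\le n$ of $h$ can be nonzero. Thus $\|h\|\le a=O(\gamma)\|g\|$.

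The matrix $\mathrm Dh$ is a diagonal matrix with entries in $[0,1]$, plus a matrix $Z$ with rows $w_k\nabla\psi_{j(k)}^{\mathsf T}$. We have $\|Q_{j(k)}w\|\ge\|Q_{k-1}w\|$ and $w_k^2=\|Q_{k-1}w\|^2-\|Q_kw\|^2$. Hence (5) yields

$$\|Z\|_F^2\le O(\gamma^4)\sum_{k=i+2}^n\frac{w_k^2}{\max\{\|Q_{k-1}w\|^2,\xi^4d^2\}}\le O(\gamma^4)\int_0^{4\xi^2d^2}\frac{dt}{\max\{t,\xi^4d^2\}}=O(\gamma^2).$$

This proves (a).

**Proof of (b).** Let $z=Q_{i+1}\nabla p(w-h)$. The vector $P_n(w-h)$ is within $a$ of $P_iw$. By Lemma 1(b),
$$Q_{i+1}\nabla p(P_iw)=Q_{i+1}g(P_iw)=Q_{i+1}Eg(P_iw).$$
Also, $Eg(w)=Eg(P_nw)$ is within $2a$ of $Eg(P_iw)$. It follows that
$$\|z\|\le d+a,\qquad\|z-Q_{i+1}Eg\|\le3a.$$
Differentiating $f$ gives
$$\nabla f=g+\big[\nabla p(w-h)-\nabla p(w)\big]-\mathrm Dh^{\mathsf T}z.$$
The bracket has norm at most $a$, and $\mathrm Dh^{\mathsf T}Q_{i+1}=\mathrm Dh^{\mathsf T}$. This proves (4). Expanding $p$ at $w-h$ gives $|f-q|\le\|z\|a+a^2/2=O(\gamma)\|g\|^2$.

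The Hessian is
$$\nabla^2f=I+(I-\mathrm Dh)^{\mathsf T}(A-I)(I-\mathrm Dh)-\sum_kz_k\nabla^2h_k.$$
With $e_k$ the $k$th coordinate vector,
$$\nabla^2h_k=w_k\nabla^2\psi_{j(k)}+e_k\nabla\psi_{j(k)}^{\mathsf T}+\nabla\psi_{j(k)}e_k^{\mathsf T}.$$
By (5), the first of these three terms contributes at most $\|z\|a\cdot O(\xi^{-4}d^{-2})=O(\xi^{-4})$ to the sum. Each of the others contributes a matrix of Frobenius norm at most $\|z\|\max_{j\ge i}\|\nabla\psi_j\|=O(\xi^{-2})$. This proves (b).

**Proof of (d).** For $x\in V_T$, Lemma 1(a) gives $\|x-w^*\|\ge\rho^m$. Therefore
$$\|g(x)\|\ge\mu\|x-w^*\|\ge\theta\|x\|,\qquad\theta=\frac{\mu}{1+\rho^{-m}\|w^*\|}.$$
Thus $d_i(w)\ge\theta\|w\|$ for all $i\le T$. Take $\zeta=\tau\theta/2$.

Near a point of $\Omega_j$, we have $|w_k|<\tau d_i(w)$ for all $i\le T$ and $j<k\le n$. Hence $\psi_i=1$ for $i\ge j$, so coordinates $j+2,\dots,n$ of $w-h$ vanish. For $i<j$,
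$$\psi_i=\Psi\big((P_j-P_i)w/d_i\big),$$
and $d_i$ depends only on $P_iw$ and $\|w\|$. Substituting these expressions into the definition of $f$, at all $w$, defines the required $f_j$.

On $\Omega_T$, the vector $x=P_n(w-h)$ lies in $V_m$ and has $\|x\|\le\|w\|$. Therefore
$$f(w)=q(x)+\tfrac12(\|w\|^2-\|x\|^2)\ge\tfrac12\rho^{2m}.\qquad∎$$

### C. Realization by a Stable Model

**Lemma 3.** *If $\gamma$ is small enough in terms of $\delta$ and $\alpha$, there is a smooth map $\Phi$ such that the residual*
$$r(w)=A^{1/2}(\Phi(w)-w^*)$$
*has loss $f$, satisfies Assumption 1 with $w_0=0$, and has $\frac13A\preceq G\preceq\frac43A$.*

*Proof.* We first adjust $h$ near the origin, so that the initial Jacobian lies at the center of the range of later Jacobians. Set
$$\chi_0(w)=\chi\Big(\gamma\log\frac{\|g(0)\|}{\|w\|}\Big),\qquad\hat h=(1-\chi_0)h+\chi_0\frac w2.$$
Then $\mathrm D\hat h(0)=I/2$. Moreover,
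$$\mathrm D\hat h-I/2=(1-\chi_0)(\mathrm Dh-I/2)+(w/2-h)\nabla\chi_0^{\mathsf T}.$$
Since $\|\nabla\chi_0\|=O(\gamma)/\|w\|$, this matrix has norm at most $\frac12+O(\gamma)$.

On the support of $\chi_0$, we have $\|w\|\le\gamma\|g(0)\|$. There $\|\hat h\|=O(\gamma)\|g\|$, and Lemma 1(d) gives $\|Eg\|=O(\gamma)\|g\|$. Thus the bound $\|\hat h\|=O(\gamma)\|g\|$, and (4) with $\hat h$ in place of $h$, hold everywhere.

Define $\Phi_1(w)=w-E^{\mathsf T}\hat h(w)$. Its derivative satisfies

$$\mathrm D\Phi_1^{\mathsf T}=S-(\mathrm D\hat h-I/2)^{\mathsf T}E.\tag{7}$$

The preceding bounds and Lemma 2(b) give

$$\begin{aligned}\|\Phi_1-w\|&=O(\gamma)\|g\|,\\|q(\Phi_1)-f|&=O(\gamma)\|g\|^2,\\\|\nabla f-\mathrm D\Phi_1^{\mathsf T}g\|&=O(\gamma)\|g\|.\end{aligned}\tag{8}$$

We remove the remaining error in the loss by moving along $g$. For $w\ne w^*$, the function $\sigma\mapsto q(\Phi_1+\sigma g)$ has derivative at least $\|g\|^2/2$ on $[-\frac14,\frac14]$. By (8), it takes the value $f(w)$ at a unique $\sigma(w)$ in this interval, and $|\sigma|=O(\gamma)$. The implicit function theorem shows that $\sigma$ is smooth. Near $w^*$, both $h$ and $\chi_0$ vanish and $f=q$, so $\sigma$ extends smoothly by zero.

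Put $\Phi=\Phi_1+\sigma g$, so that $q(\Phi)=f$. Differentiation gives
$$\nabla f=\big(\mathrm D\Phi_1^{\mathsf T}+\sigma A+\nabla\sigma\,g^{\mathsf T}\big)g(\Phi).$$
Here $\|g(\Phi)-g\|=O(\gamma)\|g\|$. Comparing with the last bound in (8) yields $\|\nabla\sigma\|\|g\|=O(\gamma)$. Hence $\|\mathrm D\Phi-\mathrm D\Phi_1\|=O(\gamma)$ everywhere.

For a coefficient vector $c$, let $u=A^{1/2}c$, so that $J(w)c=\mathrm D\Phi(w)^{\mathsf T}u$. By (7) and Lemma 1(c),
$$\|J(w)c-Su\|\le\big(\tan(\phi/2)+O(\gamma)\big)\|Su\|,\qquad\|J_0c-Su\|=O(\gamma)\|Su\|.$$
Since $\tan(\phi/2)<\delta$, Assumption 1 holds for small $\gamma$. The second estimate and $\frac12\|u\|^2\le\|Su\|^2\le\|u\|^2$ give the bounds on $G$. ∎

### D. Hiding the Coordinates

Let $W$ be a uniformly random orthogonal $N\times N$ matrix with columns $u_1,\dots,u_N$. Use the residual $r(W^{\mathsf T}w)$, whose loss is $f(W^{\mathsf T}w)$.

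The rotation preserves $G$, Assumption 1 and the Hessian bound. By Lemma 3, the condition number of $G$ is at most $4/\mu=\kappa$, and $\lambda_{\max}\ge1/3$. Together with Lemma 2(b), this proves items 1 and 2 of the theorem.

Consider an auxiliary run of the method in which query $t$ is answered with the derivatives of $w\mapsto f_{t-1}(W^{\mathsf T}w)$. Denote its queries by $w^{(1)},\dots,w^{(T)}$ and its output by $w^{(T+1)}$.

Answer $t$ involves only $u_1,\dots,u_t$. Hence $w^{(t)}$ is determined by the seed and $u_1,\dots,u_{t-1}$. Given these, each $u_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $N-T$. Its inner product with $w^{(t)}$ has second moment at most $\|w^{(t)}\|^2/(N-T)$. Markov's inequality and a union bound give

$$\Pr\big[W^{\mathsf T}w^{(t)}\notin\Omega_{t-1}\text{ for some }t\le T+1\big]\le\frac{nm}{\zeta^2(N-T)}.$$

This is at most $1/10$ for $N\ge N_0=T+10nm/\zeta^2$. Since $\|w^*\|^2\le(1+4/\gamma^2)/\mu$, the number $N_0$ is polynomial in $T$, $\kappa$ and $\rho^{-T}$.

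Outside this event, Lemma 2(d) and induction show that the auxiliary run coincides with the true run. Its output satisfies

$$\frac{\mathcal L(\hat w)}{\mathcal L(0)}\ge\frac{\rho^{2(T+1)}}{1+4/\gamma^2}\ge\frac{\exp(-32T/\kappa^\alpha)}{4(1+4/\gamma^2)}.$$

The last step uses $\rho\ge\frac12$, $\rho\ge e^{-2(1-\rho)}$ and $1-\rho\le8\kappa^{-\alpha}$. Averaging over $W$ gives a fixed rotation for which the bound holds with probability at least $9/10$ over the seed. ∎

## Appendix C. Proof of Corollary 1

Replacing $r$ by $Yr$, where $Y^{\mathsf T}Y=I$, preserves the loss, Assumption 1 and the nonzero spectrum of $G$. In both cases we choose $Y$ independently of the rotation $W$.

(a) We use Tverberg's theorem as it is used in [21]. The theorem [20] states that any $(s+1)(N-1)+1$ or more points in $\mathbb R^s$ can be partitioned into $N$ groups whose convex hulls have a common point.

Apply it to the points $(c_i^{(1)},\dots,c_i^{(s)})$ for $i\le M$. We obtain groups $I_1,\dots,I_N$, weights $p_i\ge0$ that sum to one in each group, and numbers $t_j$ such that
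$$\sum_{i\in I_k}p_ic_i^{(j)}=t_j\qquad\text{for all }j\text{ and }k.$$
Set $Y_{ik}=\sqrt{p_i}$ for $i\in I_k$, and $Y_{ik}=0$ otherwise. Then $Y^{\mathsf T}Y=I$ and $Y^{\mathsf T}\operatorname{diag}(c^{(j)})Y=t_jI$.

The $j$th weighted loss is therefore $t_j\mathcal L$. A loss-based method can simulate every query, and the proof of Theorem 2 applies.

(b) The matrix of per-sample loss gradients at $w_0$ is $U=J_0\operatorname{diag}(r_0)$. With damping $\lambda$, the coefficient vector of [1] equals
$$\frac1M\Big(\lambda I+\frac1MU^{\mathsf T}U\Big)^{-1}\mathbf 1.$$
The entries of $U^{\mathsf T}U\mathbf 1$ are the diagonal entries of $r_0(Gr_0)^{\mathsf T}$. Replacing $r$ by $Yr$ conjugates this matrix by $Y$. By the Schur–Horn theorem, applied to its symmetric part, some orthogonal $Y$ makes the diagonal constant.

Then $\mathbf 1$ is an eigenvector of $U^{\mathsf T}U$, so all coefficients are equal. Their common value does not depend on $W$. On these instances FNGD is gradient descent, which is loss-based, and the proof of Theorem 2 applies again. ∎
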